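\documentclass{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{assumption}{\bfseries Assumption}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\be}{\bm{e}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\zero}{\bm{0}}
\newcommand{\T}{\intercal}
\newcommand{\Cz}{\mathcal{C}_{0}}

\title{\LARGE Threshold-based event-triggered control with a stabilizing terminal weight: a short proof of practical stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study receding horizon linear-quadratic control of a plant whose input must vanish whenever the state is below a threshold. Demirel, Ghadimi, Quevedo and Johansson proved that this loop is practically asymptotically stable, using a positive definite state weight and a Lyapunov inequality for the terminal weight. We give a shorter proof under these hypotheses and recover their formula for the ultimate bound. The proof rests on one observation: if the unconstrained optimal input is switched off when the state first falls below the threshold, the result is admissible, and its cost is larger by at most a constant. Thus, the non-convex problem never has to be analyzed. We also show that, without the two hypotheses, practical asymptotic stability holds if and only if the unconstrained receding horizon controller is stabilizing.
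\end{abstract}

\begin{IEEEkeywords}
Event-triggered control; Receding horizon control; Practical stability; Linear systems
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Stability of receding horizon control for linear plants with quadratic costs is a classical subject; see, e.g.,~\cite{MRR+:00}. In the absence of constraints, it follows from a monotonicity property studied by Bitmead et al.~\cite{BGP+:85}: for a suitable terminal weight, the optimal cost does not increase with the horizon. Limits on communication complicate the picture, since they typically make the set of admissible inputs non-convex.

Demirel et al.~\cite{DGQJ:18} considered one such limit. Their controller is silent, and the input is zero, while the state lies in a box around the origin. They solved the resulting finite-horizon problem through an exponential number of quadratic programs, and their main theorem~\cite[Theorem~1]{DGQJ:18} asserts practical stability of its receding horizon implementation. Their proof, the only one we know of, takes the optimal cost of the non-convex problem as a Lyapunov function. Its decrease is obtained by shifting the optimal sequence and appending an input, with separate estimates for terminal states inside and outside the box. Its upper bound is obtained by forming a cost matrix for each transmission schedule of an auxiliary switched system, and maximizing over up to $2^{N}$ schedules, where $N$ is the horizon.

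Our approach draws on two other lines of work. The first compares a constrained problem with its unconstrained counterpart. Quevedo et al.~\cite{QGD:04} described the optimal input over a finite alphabet as a quantized unconstrained optimum; see also~\cite{AgQ:13} for practical stability in that setting. Nagahara et al.~\cite{NQO:13} selected sparse inputs among those whose cost is close to the unconstrained minimum, and Kalabi\'c and Kolmanovsky~\cite{KaK:20} split linear predictive control into a linear-quadratic (LQ) law and a projection. The second line shows that a bounded loss of optimality leads to a bounded loss of accuracy; see Lazar and Heemels~\cite{LaH:09} and, recently, Wang et al.~\cite[Theorem~1]{WMC:26}. The monotonicity and contraction steps below belong to this standard repertoire, and we prove them where they are used. What we add is a truncation that makes them applicable with the \emph{unconstrained} optimal cost.

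\subsubsection*{Contributions}
We treat the event-triggered controller as a slightly sub-optimal solver of the ordinary LQ problem. Specifically:
\begin{itemize}
\item[(i)] we show that the triggering rule raises the optimal cost by at most a constant times the squared threshold, whatever the initial state;
\item[(ii)] we deduce the theorem of~\cite{DGQJ:18} in a few lines, under the hypotheses used in its original proof (a positive definite state weight and a terminal Lyapunov inequality), without shifted sequences or transmission schedules;
\item[(iii)] we show that, once these hypotheses are dropped, practical asymptotic stability holds exactly when the unconstrained receding horizon loop is Schur stable.
\end{itemize}

\subsubsection*{Outline}
Section~\ref{sec:problem} recalls the control problem, and Section~\ref{sec:trunc} introduces the truncation. Section~\ref{sec:rhc} states the stability results, which Section~\ref{sec:example} illustrates. Conclusions are drawn in Section~\ref{sec:conclusion}, and the theorems are proved in the Appendix. The complete proof of the main theorem consists of Lemma~\ref{lem:trunc} and the first proof in the Appendix.

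\subsubsection*{Notation}
The non-negative integers are denoted by $\mathbb{N}_{0}$. For symmetric matrices, $X\succeq Y$ ($X\succ Y$) means that $X-Y$ is positive semi-definite (definite), and $\lambda_{\min}$, $\lambda_{\max}$ are the extreme eigenvalues. A matrix is Schur if all its eigenvalues have modulus less than one. Input sequences are identified with stacked vectors. We use $\|\x\|_{\infty}\leq\|\x\|_{2}\leq\sqrt{n}\|\x\|_{\infty}$ for $\x\in\mathbb{R}^{n}$ without further mention.

\section{Finite Horizon Event-Triggered Control}\label{sec:problem}

The setting is that of~\cite{DGQJ:18}. The plant is
\begin{align}
\x(t+1)=A\x(t)+B\bu(t)\;,\quad \x(0)=\x_{0}\;, \label{eqn:plant}
\end{align}
with $\x(t)\in\mathbb{R}^{n}$ and $\bu(t)\in\mathbb{R}^{m}$. A threshold $\varepsilon>0$ defines the box
\begin{align*}
\Cz\triangleq\{\x\in\mathbb{R}^{n}:\|\x\|_{\infty}<\varepsilon\}\;.
\end{align*}
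The input must be zero when the state is in $\Cz$. Elsewhere it is unrestricted; in particular, it may be zero there too.

Fix a horizon $N\geq1$ and weights $Q\succeq0$, $P\succeq0$, $R\succ0$, and let $\ell(\x,\bu)\triangleq\x^{\T}Q\x+\bu^{\T}R\bu$. A state $\x$ and a sequence $\bpi=(\bu_{0},\dots,\bu_{k-1})$ of length $k\in\mathbb{N}_{0}$ generate the predictions $\z_{0}=\x$, $\z_{j+1}=A\z_{j}+B\bu_{j}$, and the cost
\begin{align*}
J_{k}(\x,\bpi)\triangleq\z_{k}^{\T}P\z_{k}+\sum_{j=0}^{k-1}\ell(\z_{j},\bu_{j})\;.
\end{align*}
We call $\bpi$ \emph{admissible} for $\x$ if $\bu_{j}=\zero$ for every $j<k$ with $\z_{j}\in\Cz$. The event-triggered optimal control problem is
\begin{align}
\begin{array}{ll}
\underset{\bpi}{\text{minimize}} & J_{N}(\x,\bpi)\\
\text{subject to} & \bpi~\text{is admissible for}~\x\;.
\end{array}\label{eqn:problem}
\end{align}
The admissible set contains the zero sequence, and it is closed because $\Cz$ is open. Since the cost is continuous and
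\begin{align}
J_{N}(\x,\bpi)\geq\lambda_{\min}(R)\|\bpi\|_{2}^{2}\;, \label{eqn:coercive}
\end{align}
the minimum is attained. We write $\bpi^{\star}(\x)$ for any minimizer.

\begin{assumption}\label{ass:weights}
We have $Q\succ0$, and some $K\in\mathbb{R}^{m\times n}$ satisfies
\begin{align}
(A+BK)^{\T}P(A+BK)+Q+K^{\T}RK\preceq P\;. \label{eqn:terminal}
\end{align}
\end{assumption}

\subsubsection*{Discussion}
Assumption~\ref{ass:weights} is not displayed in the statement of~\cite[Theorem~1]{DGQJ:18}, but it is used there. The radius in that theorem has $\lambda_{\min}(Q)$ in its denominator, and the first case of the proof invokes the strict form of~\eqref{eqn:terminal}. Some such condition is unavoidable, as Section~\ref{sec:example} shows. Theorem~\ref{thm:exact} will cover all remaining cases in which the conclusion is true.

\section{Computation of near-optimal control actions}\label{sec:trunc}

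Let
\begin{align*}
W_{k}(\x)\triangleq\min_{\bpi\in\mathbb{R}^{mk}}J_{k}(\x,\bpi)
\end{align*}
be the ordinary LQ cost, in which the triggering rule is ignored. Thus, $W_{0}(\x)=\x^{\T}P\x$. For $k=N$, denote the minimizer by $\bpi^{\circ}(\x)$; it is unique because $R\succ0$.

Applying no input for $k$ steps costs $J_{k}(\x,\zero)=\x^{\T}S_{k}\x$, where $S_{0}=P$ and $S_{k+1}=A^{\T}S_{k}A+Q$. We set
\begin{align}
\kappa\triangleq\max_{1\leq k\leq N}\lambda_{\max}(S_{k})\;, \label{eqn:kappa}
\end{align}
which depends neither on $\varepsilon$ nor on the state.

The \emph{truncated sequence} $\hat{\bpi}(\x)$ follows $\bpi^{\circ}(\x)$ until the first time $\tau<N$ at which $\z_{\tau}\in\Cz$, and is zero from time $\tau$ on, even if the state leaves the box again. If there is no such time, then $\hat{\bpi}(\x)=\bpi^{\circ}(\x)$.

\begin{lemma}\label{lem:trunc}
For every $\x\in\mathbb{R}^{n}$, the sequence $\hat{\bpi}(\x)$ is admissible, and
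\begin{align}
J_{N}(\x,\bpi^{\star}(\x))\leq J_{N}(\x,\hat{\bpi}(\x))\leq W_{N}(\x)+\kappa n\varepsilon^{2}\;. \label{eqn:gap}
\end{align}
\end{lemma}

\noindent\textbf{Proof.}
All non-zero inputs of $\hat{\bpi}(\x)$ precede the first visit to $\Cz$. Hence, it is admissible, which gives the first inequality. The second is trivial if $\tau$ does not exist. Otherwise, the stages before $\tau$ are those of $\bpi^{\circ}(\x)$ and cost at most $W_{N}(\x)$, while the rest costs $\z_{\tau}^{\T}S_{N-\tau}\z_{\tau}\leq\kappa n\varepsilon^{2}$. $\hfill\blacksquare$

\section{Receding horizon control}\label{sec:rhc}

A \emph{closed-loop trajectory} is a solution of~\eqref{eqn:plant} in which, for every $t\in\mathbb{N}_{0}$, the input $\bu(t)$ is the first element of a minimizer $\bpi^{\star}(\x(t))$ of~\eqref{eqn:problem}. Ties may be broken arbitrarily. We abbreviate
\begin{align*}
q\triangleq\lambda_{\min}(Q)\;,\qquad p\triangleq\lambda_{\max}(A^{\T}PA+Q)\;.
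\end{align*}
The following result is~\cite[Theorem~1]{DGQJ:18}. The constant $\kappa$, which that statement leaves unspecified, is made explicit, and the limit is read as a limit superior.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:weights} hold, let $\kappa$ be given by~\eqref{eqn:kappa}, and put
\begin{align}
\mu\triangleq\sqrt{\frac{\kappa\lambda_{\max}(A^{\T}PA+Q)n\varepsilon^{2}}{\lambda_{\min}^{2}(Q)}}\;. \label{eqn:mu}
\end{align}
Then every closed-loop trajectory satisfies
\begin{align}
\|\x(t)\|_{2}^{2}\leq\frac{p}{q}\Big(1-\frac{q}{p}\Big)^{t}\|\x_{0}\|_{2}^{2}+\mu^{2}\;,\quad t\in\mathbb{N}_{0}\;. \label{eqn:bound}
\end{align}
In particular, the closed loop is uniformly practically asymptotically stable, and $\limsup_{t\to\infty}\|\x(t)\|_{\infty}\leq\mu$.
\end{theorem}

The Lyapunov function behind Theorem~\ref{thm:main} is $W_{N}$. This choice separates the two ingredients of the problem. The triggering rule enters only through Lemma~\ref{lem:trunc}, and the terminal inequality is used only for the unconstrained problem, where no admissibility has to be checked.

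\begin{remark}\label{rem:constant}
The decay rate in~\eqref{eqn:bound} does not depend on $N$. If $P\preceq A^{\T}PA+Q$, as when $P$ solves the algebraic Riccati equation, then the matrices $S_{k}$ are non-decreasing and $\kappa=\lambda_{\max}(S_{N})$. This corresponds to just one of the schedules over which~\cite{DGQJ:18} maximizes, namely the one without transmissions. Moreover, Theorem~\ref{thm:main} remains true with $Np$ in place of $\kappa$; see the Appendix.
\end{remark}

The same lemma applies to arbitrary weights. The unconstrained minimizer $\bpi^{\circ}(\x)$ is linear in $\x$, so its first element is $F\x$ for some matrix $F$. Let $M\triangleq A+BF$ be the closed-loop matrix of the unconstrained receding horizon controller.

\begin{theorem}\label{thm:exact}
Let $Q\succeq0$, $P\succeq0$, $R\succ0$ and $\varepsilon>0$.
\begin{itemize}
\item[(a)] If $M$ is Schur, then every closed-loop trajectory satisfies $\|\x(t)\|_{2}\leq\|M^{t}\|_{2}\|\x_{0}\|_{2}+c\,\varepsilon$ for all $t\in\mathbb{N}_{0}$, where
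\begin{align*}
c\triangleq\sqrt{\frac{\kappa n}{\lambda_{\min}(R)}}\;\sum_{j=0}^{\infty}\|M^{j}B\|_{2}<\infty\;.
\end{align*}
\item[(b)] If $M$ is not Schur, then, for every $r>0$, some closed-loop trajectory satisfies $\|\x(t)\|_{\infty}\geq r$ for all $t\in\mathbb{N}_{0}$.
\end{itemize}
Hence, the closed loop is uniformly practically asymptotically stable if and only if $M$ is Schur.
\end{theorem}

When $Q\succ0$, the radius $c\,\varepsilon$ is bounded by~\eqref{eqn:mu} with $\kappa$ replaced by a suitable constant, again independent of $\varepsilon$ and $\x_{0}$. Therefore, even if~\cite[Theorem~1]{DGQJ:18} is read with no condition on $P$, part~(a) proves it in every instance in which it holds.

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:exact}(a) use optimality only through~\eqref{eqn:gap}. They remain valid for any controller that selects an admissible sequence costing no more than $\hat{\bpi}(\x)$. For instance, the heuristics of~\cite{DGQJ:18} inherit these guarantees if their output is replaced by $\hat{\bpi}(\x)$ whenever it is infeasible or more expensive.
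\end{remark}

\section{Numerical example}\label{sec:example}

Take the scalar data $A=2$, $B=Q=P=1$ and $R=2$. For $N=1$, minimizing $x^{2}+2u^{2}+(2x+u)^{2}$ gives $F=-2/3$ and $W_{1}(x)=11x^{2}/3$. Outside the box, the closed loop is $x(t+1)=\frac{4}{3}x(t)$, so every trajectory with $|x_{0}|\geq\varepsilon$ diverges. Controllability and positive definite weights alone thus do not imply practical stability.

For $N=2$, minimizing $2u^{2}+\frac{11}{3}(2x+u)^{2}$ gives $F=-22/17$ and $M=12/17$. By Theorem~\ref{thm:exact}, the loop is now practically stable for every threshold, although Assumption~\ref{ass:weights} fails. Indeed, with $P=Q\succ0$, which is also the choice made in the simulations of~\cite[Section~VI]{DGQJ:18}, inequality~\eqref{eqn:terminal} forces $K=0$ and $A=0$.

\section{Conclusion}\label{sec:conclusion}

Truncating the unconstrained optimal input shows that a threshold $\varepsilon$ adds only $O(\varepsilon^{2})$ to the finite-horizon cost, uniformly in the state. Under Assumption~\ref{ass:weights}, the ordinary LQ cost is then a practical Lyapunov function for the event-triggered loop, and the theorem of Demirel et al.\ follows. For general weights, practical stability is decided by the eigenvalues of the unconstrained receding horizon loop.

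\section{Appendix}

We use the stability notion of~\cite{DGQJ:18}, on the whole state space.

\begin{definition}[practical stability]\label{def:stability}
The closed loop is uniformly practically asymptotically stable if, for some $\mathcal{KL}$-function $\beta$ and some $\delta\geq0$, all closed-loop trajectories obey $\|\x(t)\|_{2}\leq\beta(\|\x_{0}\|_{2},t)+\delta$ for all $t\in\mathbb{N}_{0}$.
\end{definition}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Splitting off the first input gives
\begin{align}
W_{k+1}(\x)=\min_{\bu}\big\{\ell(\x,\bu)+W_{k}(A\x+B\bu)\big\}\;. \label{eqn:bellman}
\end{align}
By~\eqref{eqn:terminal}, the choice $\bu=K\x$ shows that $W_{1}\leq W_{0}$. The right-hand side of~\eqref{eqn:bellman} is monotone in $W_{k}$, so $W_{k+1}\leq W_{k}$ for all $k$. In particular,
\begin{align}
q\|\x\|_{2}^{2}\leq W_{N}(\x)\leq W_{1}(\x)\leq J_{1}(\x,\zero)\leq p\|\x\|_{2}^{2}\;. \label{eqn:sandwich}
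\end{align}

The first stage of $\bpi^{\star}(\x(t))$ costs at least $q\|\x(t)\|_{2}^{2}$, and the rest costs at least $W_{N-1}(\x(t+1))\geq W_{N}(\x(t+1))$. Hence, by Lemma~\ref{lem:trunc},
\begin{align*}
q\|\x(t)\|_{2}^{2}+W_{N}(\x(t+1))\leq W_{N}(\x(t))+\kappa n\varepsilon^{2}\;.
\end{align*}
In view of~\eqref{eqn:sandwich}, this implies
\begin{align*}
W_{N}(\x(t+1))\leq\Big(1-\frac{q}{p}\Big)W_{N}(\x(t))+\kappa n\varepsilon^{2}\;,
\end{align*}
where $0\leq1-q/p<1$. Summing a geometric series, we get
\begin{align*}
W_{N}(\x(t))\leq\Big(1-\frac{q}{p}\Big)^{t}W_{N}(\x_{0})+\frac{p}{q}\,\kappa n\varepsilon^{2}\;,
\end{align*}
and~\eqref{eqn:sandwich} turns this into~\eqref{eqn:bound}. Definition~\ref{def:stability} is met with $\beta(s,t)=\sqrt{p/q}\,e^{-qt/(2p)}s$ and $\delta=\mu$. $\hfill\blacksquare$

\medskip
The remaining proofs concern the additional results only.

\medskip
\noindent\textbf{Proof of the last claim in Remark~\ref{rem:constant}.}
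Given $k\in\mathbb{N}_{0}$ and $\x$, let $\bu$ attain the minimum in~\eqref{eqn:bellman} if $\x\notin\Cz$, and let $\bu=\zero$ otherwise. Then
\begin{align*}
\ell(\x,\bu)+W_{k}(A\x+B\bu)\leq W_{k+1}(\x)+pn\varepsilon^{2}\;,
\end{align*}
since for $\x\in\Cz$ the inequality $W_{k}\leq W_{0}$ bounds the left-hand side by $J_{1}(\x,\zero)\leq pn\varepsilon^{2}$. Choosing the inputs in this way for $k=N-1,\dots,0$ and adding the inequalities, we obtain an admissible sequence of cost at most $W_{N}(\x)+Npn\varepsilon^{2}$. This bound can replace Lemma~\ref{lem:trunc} in the preceding proof. $\hfill\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:exact}.}
(a) Expanding the quadratic function $J_{N}(\x,\cdot)$ about its minimizer yields
\begin{align*}
J_{N}(\x,\bpi)=W_{N}(\x)+J_{N}(\zero,\bpi-\bpi^{\circ}(\x))\;.
\end{align*}
By~\eqref{eqn:coercive} and~\eqref{eqn:gap}, it follows that
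\begin{align*}
\lambda_{\min}(R)\|\bpi^{\star}(\x)-\bpi^{\circ}(\x)\|_{2}^{2}\leq\kappa n\varepsilon^{2}\;.
\end{align*}
Thus, $\be(t)\triangleq\bu(t)-F\x(t)$ has norm at most $\varepsilon\sqrt{\kappa n/\lambda_{\min}(R)}$. The claim follows from
\begin{align*}
\x(t)=M^{t}\x_{0}+\sum_{j=0}^{t-1}M^{j}B\be(t-1-j)\;.
\end{align*}

(b) We find trajectories along which the triggering rule is never active. Let $\Phi_{k}\x$, $0\leq k\leq N$, be the states predicted under $\bpi^{\circ}(\x)$, so that $\Phi_{0}=I$ and $\Phi_{1}=M$. We first show that, for $1\leq k\leq N$,
\begin{align}
\Phi_{k}\x=\zero\quad\Longrightarrow\quad\Phi_{k-1}M\x=\zero\;. \label{eqn:kernel}
\end{align}
Suppose that $\Phi_{k}\x=\zero$, and write $\bpi^{\circ}(\x)=(F\x,\bpi')$. The tail $\bpi'$ minimizes $J_{N-1}(M\x,\cdot)$. Its terminal state is zero, because an optimal trajectory that reaches the origin stays there. Now let $\bsig$ be any sequence of length $N-1$, and let $\z$ be the state to which it steers $M\x$. For any $\bu$,
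\begin{multline*}
J_{N}(M\x,(\bsig,\bu))=J_{N-1}(M\x,\bsig)\\
+\big[\ell(\z,\bu)+W_{0}(A\z+B\bu)-W_{0}(\z)\big]\;.
\end{multline*}
The bracket is a quadratic form in $(\z,\bu)$, and this pair vanishes at $(\bsig,\bu)=(\bpi',\zero)$. Both terms on the right are therefore stationary at that point. Since the left-hand side is convex, $\bpi^{\circ}(M\x)=(\bpi',\zero)$. Hence, $\Phi_{k-1}M\x=\Phi_{k}\x=\zero$, proving~\eqref{eqn:kernel}. Applying~\eqref{eqn:kernel} $k$ times gives $\ker\Phi_{k}\subseteq\ker M^{k}$.

Let $\zeta$ be an eigenvalue of $M$ with $|\zeta|\geq1$, and let $\mathcal{E}\subseteq\mathbb{R}^{n}$ be spanned by the real and imaginary parts of a corresponding eigenvector. The subspace $\mathcal{E}$ is invariant under $M$, which acts on it as $|\zeta|$ times an isometry of a suitable norm. Every $M^{k}$, and hence every $\Phi_{k}$, is thus injective on $\mathcal{E}$. By equivalence of norms, there is $c_{0}>0$ such that
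\begin{align*}
\|\Phi_{k}M^{t}\x\|_{\infty}\geq c_{0}\|\x\|_{2}
\end{align*}
for all $\x\in\mathcal{E}$, $0\leq k<N$ and $t\in\mathbb{N}_{0}$. Choose $\x_{0}\in\mathcal{E}$ with $c_{0}\|\x_{0}\|_{2}\geq\max\{\varepsilon,r\}$. Then, for every $t$, the sequence $\bpi^{\circ}(M^{t}\x_{0})$ is admissible, and so it is the unique solution of~\eqref{eqn:problem} at $M^{t}\x_{0}$. Consequently, $\x(t)=M^{t}\x_{0}$, and the case $k=0$ gives $\|\x(t)\|_{\infty}\geq r$. $\hfill\blacksquare$

\begin{thebibliography}{9}

\bibitem{MRR+:00}
D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~O.~M. Scokaert, ``Constrained model predictive control: Stability and optimality,'' \emph{Automatica}, vol.~36, no.~6, pp. 789--814, 2000.

\bibitem{BGP+:85}
R.~R. Bitmead, M.~R. Gevers, I.~R. Petersen, and R.~J. Kaye, ``Monotonicity and stabilizability properties of solutions of the Riccati difference equation: Propositions, lemmas, theorems, fallacious conjectures and counterexamples,'' \emph{Systems \& Control Letters}, vol.~5, pp. 309--315, 1985.

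\bibitem{DGQJ:18}
B.~Demirel, E.~Ghadimi, D.~E. Quevedo, and M.~Johansson, ``Optimal control of linear systems with limited control actions: Threshold-based event-triggered control,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~3, pp. 1275--1286, 2018. Statements and proofs are cited from arXiv:1701.04871.

\bibitem{QGD:04}
D.~E. Quevedo, G.~C. Goodwin, and J.~A. De~Don\'a, ``Finite constraint set receding horizon quadratic control,'' \emph{Int. J. Robust Nonlinear Control}, vol.~14, no.~4, pp. 355--377, 2004.

\bibitem{AgQ:13}
R.~P. Aguilera and D.~E. Quevedo, ``Stability analysis of quadratic MPC with a discrete input alphabet,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~12, pp. 3190--3196, 2013.

\bibitem{NQO:13}
M.~Nagahara, D.~E. Quevedo, and J.~{\O}stergaard, ``Packetized predictive control for rate-limited networks via sparse representation,'' arXiv:1308.0002, 2013.

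\bibitem{KaK:20}
U.~V. Kalabi\'c and I.~V. Kolmanovsky, ``A constraint-separation principle in model predictive control,'' arXiv:2005.01296, 2020.

\bibitem{LaH:09}
M.~Lazar and W.~P. M.~H. Heemels, ``Predictive control of hybrid systems: Input-to-state stability results for sub-optimal solutions,'' \emph{Automatica}, vol.~45, no.~1, pp. 180--185, 2009.

\bibitem{WMC:26}
A.~A. Wang, K.~Margellos, and M.~Cannon, ``Stability certification for approximate nonlinear model predictive control,'' arXiv:2611.18401, 2026.

\end{thebibliography}

\end{document}
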